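# The Value of One More Server: a Local Limit for Omnithermal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The omnithermal algorithm of Connor (2020) returns coupled equilibrium samples of an $M/G/c$ queue for a range of server numbers or server speeds. We ask how these samples are related: how much does an individual customer gain from one more server? We answer this in the Halfin–Whitt regime, for service durations with a density and finite moments of all orders. Consider finitely many upgrades, each consisting of a fixed number of extra servers, an increase of order $1/c$ in speed, or both. The reductions in waiting time converge jointly on the scale $1/c$, with all their moments, and the limit solves a recursive equation in which Poisson points are displaced and re-sorted. Hence a bounded number of omnithermal samples estimates the mean benefit of an upgrade to a given relative accuracy, whereas independent sampling needs at least order $c$. We also analyse the limit equation as the age $t$ of a period of congestion tends to infinity, the earlier history being fixed and subject to a growth condition. The scaled gain from extra servers keeps fluctuations of order one. The gain from extra speed alone has fluctuations of order $1/t$, whose limit law is that of a sum of two logistic variables.

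## 1 Introduction

Perfect simulation is now well developed for multi-server First Come First Served (FCFS) queues. Building on the Coupling from the Past method of Propp and Wilson (1996), Sigman (2011) gave an exact sampler for super-stable $M/G/c$ queues. Connor and Kendall (2015) removed the need for super-stability, and renewal arrivals were handled by Blanchet, Dong and Pei (2018) and by Blanchet, Pei and Sigman (2019). Connor (2020) showed that a single run can serve for every larger number of servers, or for every greater speed. Its output, an *omnithermal sample*, records the equilibrium states of all these queues when they are fed the same customers.

Connor uses such samples to compare marginal distributions for different numbers of servers. What distinguishes an omnithermal sample from a list of separate samples, however, is its joint law. This tells us how much waiting one particular customer is spared by an upgrade, and it determines the accuracy of any comparison made with the algorithm. What is this joint law when the queue is large?

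Some qualitative facts are known. Extra servers reduce workloads path by path (Moyal, 2013; Connor, 2020), and the mean wait is convex in the number of servers (Weber, 1980). Glasserman and Yao (1992) give general conditions under which common random numbers help. Infinitesimal perturbation analysis (Fu and Hu, 1991) treats changes in service durations which are too small to alter the order of events. For large queues there is the limit theory begun by Halfin and Whitt (1981), extended to general service durations by Reed (2009), and developed in equilibrium by Gamarnik and Goldberg (2013) and Aghajani and Ramanan (2020). That theory describes waiting times on the scale $c^{-1/2}$, where queues with $c$ and $c+1$ servers have the same limit. We know of no limit law for the difference between them, even for exponential service.

In this paper we find that law, on the finer scale $c^{-1}$, jointly for any finite set of small upgrades. We assume Halfin–Whitt scaling, Poisson arrivals, and service durations with a density and all moments. Given the history of the limiting queue length, the law of a customer's gain depends only on the set of earlier times at which all servers were busy. For a single upgrade it is determined by a nonlinear renewal equation involving two Poisson variables.

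Several ingredients are borrowed. Moving Poisson points independently and relabelling them by rank is the collision construction of Harris (1965). Our contraction argument is that of Crandall and Tartar (1980), and our Poisson approximation adapts the exponential martingale method of Brown and Eagleson (1971). The comparison with an infinite-server queue is Reed's. Cancellation between discrepancies of opposite sign is familiar from work on tandem queues, such as Mountford and Prabhakar (1995).

Section 2 sets up the coupled queues and collects the results that we quote. Section 3 states and proves the limit theorem. In Section 4 we use the limit equation to compare extra servers with extra speed during prolonged congestion. Section 5 gives the consequence for simulation and discusses the assumptions.

## 2 Omnithermal samples for $M/G/c$ queues

Customers arrive at the points $\dots<t_0\le 0<t_1<\dots$ of a Poisson process of rate $\lambda$, bringing i.i.d. service durations $S_n$ with law $G$. The following is assumed throughout.

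**(A)** *The law $G$ has a density $f$, mean one and finite moments of all orders. The arrival rate $\lambda=\lambda_c$ satisfies $(c-\lambda)/\sqrt\lambda\to\gamma\in(0,\infty)$ as $c\to\infty$.*

The *base queue* has $c$ servers and FCFS discipline. Fix vectors $m\in\{0,1,\dots\}^r$ and $h\in[0,\infty)^r$. The $i$th *upgraded queue* has $c+m_i$ servers and service durations $(1-h_i/\lambda)S_n$. Each queue is brought to equilibrium by starting it empty at a time which recedes to $-\infty$. The omnithermal sample consists of their Kiefer–Wolfowitz workload vectors at time zero. Connor's algorithm and its variant treat upgrades with $h_i=0$ and with $m_i=0$ respectively; we allow both changes at once.

The smallest coordinate of a workload vector is the time that a new arrival would wait. Let $W$ and $W^i$ be these coordinates at time zero, and let $J_n$ and $J^i_n$ be the times at which customer $n$ starts service. We study the vectors of *gains*
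$$\Delta=\big(\lambda(W-W^i)\big)_{i\le r},\qquad \Delta_n=\big(\lambda(J_n-J^i_n)\big)_{i\le r}.$$
These are non-negative, by Proposition 3 of Connor (2020) and the monotonicity of the workload vector in the service durations. Mecke's formula for the Poisson process gives, for $F\ge0$,
$$\mathbb E\sum_nF(t_n,J_n-t_n,\Delta_n,S_n)=\lambda\int\mathbb E\,F(t,W,\Delta,S)\,dt,\tag{1}$$
where $S\sim G$ is independent of $(W,\Delta)$.

We write $|z|$ for the $\ell^1$ norm of a vector, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $G*F(t)=\int_0^\infty F(t-s)\,G(ds)$. Constants $C$ and $C_p$ may change from line to line, and are uniform over all sufficiently large $c$.

Let $\mathcal F_n$ be generated by all the arrival times and by $(S_k)_{k\le n}$. Then $J_n$ and $\Delta_n$ are $\mathcal F_{n-1}$-measurable, and $S_n$ is independent of $\mathcal F_{n-1}$. If $I_n\in\{-1,0,1\}$ is adapted and $\mathbb E\sum|I_n|<\infty$, the Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11) gives, for $p\ge1$,
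$$\Big\|\sum_n\big(I_n-\mathbb E[I_n\mid\mathcal F_{n-1}]\big)\Big\|_{2p}\le C_p\Big(1+\Big\|\sum_n\mathbb E\big[|I_n|\mid\mathcal F_{n-1}\big]\Big\|_p^{1/2}\Big).\tag{2}$$

We need one substantial result about queues.

**Theorem 1** (Li and Goldberg, 2017, Theorem 1). *Consider a FCFS $GI/GI/c$ queue with traffic intensity $\rho<1$, whose queue length converges in law to a limit independent of the initial state. Suppose that inter-arrival times and service durations have finite $q$th moments, where $q>2$. Then the equilibrium probability that at least $x/(1-\rho)$ customers are waiting is at most $Cx^{-q/2}$. Here $C$ depends only on $q$ and on the $q$th moments of the two laws, each rescaled to have mean one.*

Let $Q(t)$ be the number of customers in the base queue, including those in service. Under (A) it follows that
$$\|(Q(t)-c)^+\|_p\le C_p\sqrt c\qquad\text{for every }p.\tag{3}$$

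## 3 The local limit

The following picture motivates our definitions. While all servers are busy, customer $n$ starts service at departure number $n-c$ in the base queue, and at departure number $n-c-m_i$ in the $i$th upgrade. Magnified by $\lambda$, the departures near a given time resemble a Poisson process. An upgrade advances each departure by the gain of the departing customer, plus the saving in that customer's service duration. These advances differ, so the departures must be sorted again.

### 3.1 Re-sorting

Let $\mathcal P$ be the set of laws on $[0,\infty)^r$ with finite mean, and let $d_W$ be the Wasserstein distance on $\mathcal P$ with cost $|x-x'|$.

**Definition 2.** Let $\eta\in\mathcal P$. Take a unit-rate Poisson process with a point added at the origin, labelled $\dots<y_{-1}<y_0=0<y_1<\dots$, and independent marks $\xi_j\sim\eta$. For each $i$, arrange the points $y_j-\xi_{j,i}$ in non-decreasing order as $(y^i_j)_{j\in\mathbb Z}$, choosing the labels so that
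$$\sum_j\big(\mathbf 1\{y^i_j\le u\}-\mathbf 1\{y_j-\xi_{j,i}\le u\}\big)=0\qquad\text{for all }u.$$
Put $x_{j,i}=y_j-y^i_{j-m_i}$. We define $\mathcal R\eta$ to be the law of the vector $x_0$.

The labelling exists and is unique, since $(y_j-\xi_{j,i})/j\to1$ as $|j|\to\infty$.

**Example 3.** If $\eta=\delta_0$ then nothing moves, and $x_{0,i}=-y_{-m_i}$. Successive extra servers then contribute independent exponential gains.

To describe $\mathcal R$ analytically, set
$$\chi(y,z)=\mathbf 1\{y\le z\}-\mathbf 1\{y\le0\},$$
so that $\int\chi(y,z)\,dy=z$. For a vector $z$ we apply $\chi(y,\cdot)$ to each coordinate, and write $z^\vee=\max\{0,z_1,\dots,z_r\}$. If $(y_j)$ and each $(y_j-z_{j,i})$ are non-decreasing sequences running from $-\infty$ to $\infty$, then
$$\Big(\sum_j\chi(y_j,z_j)\Big)^\vee=\sum_j\chi(y_j,z_j^\vee).\tag{4}$$
Indeed, coordinate $i$ of the sum on the left is $\max\{j:y_j\le z_{j,i}\}-\max\{j:y_j\le0\}$.

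A law $\nu\in\mathcal P$ is determined by the continuous function
$$\hat\nu(v)=\int(x-v)^\vee\,\nu(dx),\qquad v\in\mathbb R^r,$$
whose right derivative in the direction $(1,\dots,1)$ is $\nu(x\le v)-1$.

Let $\epsilon$ range over the non-zero elements of $\{-1,0,1\}^r$. Let $\ell_\epsilon(z)$ be the length of $\{y:\chi(y,z)=\epsilon\}$; this is continuous in $z$ and at most $|z|$. For non-negative numbers $\Lambda=(\Lambda^\epsilon)$ put
$$\Phi(\Lambda)=\mathbb E\Big(m+\sum_\epsilon\epsilon\,\Pi^\epsilon\Big)^\vee,$$
where the $\Pi^\epsilon$ are independent Poisson variables with means $\Lambda^\epsilon$. The function $\Phi$ is Lipschitz.

**Proposition 4.** *The map $\mathcal R$ preserves stochastic order, adds $m$ to the mean, and does not increase $d_W$. Moreover*
$$\widehat{\mathcal R\eta}(v)=\Phi(\Lambda),\qquad\text{where }\Lambda^\epsilon=\int\ell_\epsilon(x-v)\,\eta(dx).\tag{5}$$

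*Proof.* Increasing the marks moves each $y^i_j$ to the left, which gives monotonicity.

Now carry out the construction on a stationary Poisson process, with no added point. The choice of labels gives
$$\sum_j\chi(y_j,x_j-v)=m+\sum_j\chi(y_j,\xi_j-v).$$
The construction commutes with translations, so Mecke's formula gives $\mathbb E\sum_j\chi(y_j,F(x_j))=\int F\,d\mathcal R\eta$ for $F\ge0$. Taking expectations with $v=0$ yields the mean. Applying $\vee$ and (4) before taking expectations yields (5), because the numbers of $j$ with $\chi(y_j,\xi_j-v)=\epsilon$ are independent Poisson variables with the stated means.

Finally, couple two systems of marks $\xi_j$ and $\xi'_j$, independently over $j$. Both outputs lie between those produced by the coordinate-wise minima and maxima of the marks. The formula for the mean therefore gives $\mathbb E|x_0-x_0'|\le\mathbb E|\xi_0-\xi_0'|$. ∎

A *congestion history* is a measurable function $b:\mathbb R\to\{0,1\}$. Given $b$, consider the following equation for a family of laws $(\nu_t)$:
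$$\nu_t=\begin{cases}\delta_0&\text{if }b(t)=0,\\ \mathcal R\eta_t&\text{if }b(t)=1,\end{cases}\qquad\text{where}\quad\eta_t=\int\nu_{t-s}(\,\cdot-hs)\,G(ds).\tag{6}$$
Let $0=\Sigma_0<\Sigma_1<\dots$ be a random walk with step law $G$, independent of everything else, and let $\mathbb E_\Sigma$ denote expectation over this walk alone. Put
$$\tau_t=\min\{k\ge0:b(t-\Sigma_k)=0\},\qquad g(t)=\mathbb E_\Sigma\tau_t .$$

Iterate (6), starting from $\nu^{(0)}_t=\delta_0$. By Proposition 4, the iterate $\nu_t^{(k)}$ increases stochastically with $k$ and has mean $(m+h)\,\mathbb E_\Sigma\min(\tau_t,k)$. Wherever $g(t)<\infty$, the iterates therefore converge in $d_W$ to a law which satisfies (6) and has mean $(m+h)g(t)$. From now on $\nu_t$ denotes this law.

It remains to specify the history. Let $\zeta$ be the continuous stationary centred Gaussian process with covariance $\int_{|t|}^\infty\mathbb P(S>s)\,ds$ at lag $t$. Let $Z$ be the least solution of the stationary form of Reed's equation,
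$$Z=\zeta-\gamma+G*Z^+.\tag{7}$$
That is, $Z$ is the increasing limit of the iterates $Z^{(k)}$ of (7), started from $Z^{(0)}=\zeta-\gamma$. For the rest of this section take $b=\mathbf 1\{Z\ge0\}$. For the queues themselves, write
$$Z_c=\frac{Q-c}{\sqrt\lambda},\qquad b_c=\mathbf 1\{Q\ge c\},\qquad\Gamma_c=\frac1\lambda\sum_n\delta_{(t_n,\Delta_n)}.$$
Processes are regarded as elements of $L^1_{\rm loc}(\mathbb R)$, and measures carry the vague topology.

**Theorem 5.** *Assume (A), and fix $m$ and $h$. Then $\tau_0$ has finite moments of all orders, and as $c\to\infty$,*
$$(Z_c,\Gamma_c)\ \Rightarrow\ \big(Z,\ dt\,\nu_t(dx)\big).$$
*The vector $\Delta$ of gains in the omnithermal sample converges in distribution, with all its moments, to the mixture $\mathbb E\nu_0$. In particular $\mathbb E\Delta\to(m+h)\,\mathbb E\tau_0$.*

Thus $\nu_t$ is the distribution of gains among the customers who arrive near time $t$. The formula for the mean has a simple reading. Step back through time by independent service durations until an idle server is found. Asymptotically, one extra server saves on average one mean inter-arrival time for each step taken.

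### 3.2 Counting discrepancies

In this subsection we consider one upgrade at a time, so $r=1$, and we mark the upgraded queue with a prime. Let
$$A(t)=\max\{n:t_n\le t\},\qquad K(t)=\max\{n:J_n\le t\},\qquad D=A-Q.$$
These count arrivals, initiations of service and departures, and they satisfy $K=\min(A,D+c)$. We compare the base queue at time $t$ with the upgrade at time $t-v/\lambda$:
$$\begin{aligned}
\alpha(t,v)&=A(t-v/\lambda)-A(t),\\
H(t,v)&=K'(t-v/\lambda)-K(t)=\sum_n\chi\big(\lambda(J_n-t),\,\Delta_n-v\big),\\
X(t,v)&=D'(t-v/\lambda)-D(t)=\sum_n\chi\big(\lambda(J_n+S_n-t),\,\Delta_n+hS_n-v\big).
\end{aligned}\tag{8}$$
Subtracting the formulae for $K'$ and $K$ gives
$$H=\min\{\alpha+(Q-c)^+,\ m+X+(c-Q)^+\}.\tag{9}$$

Write $\mathcal KF(t,v)=\int F(t-s,v-hs)\,G(ds)$. The conditional means of the terms of $X$ sum to $\mathcal KH$. Under FCFS the non-zero terms of $H$ all have the same sign, so the conditional means of the absolute values of the terms of $X$ sum to $\mathcal K|H|$. Hence (2) gives
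$$X=\mathcal KH+M,\qquad\|M(t,v)\|_{2p}\le C_p\big(1+\|\mathcal K|H|(t,v)\|_p^{1/2}\big).\tag{10}$$

We first show that the backward walk soon finds an idle server. Let $\tau^c$ be defined like $\tau_0$, with $b_c$ in place of $b$.

**Lemma 6.** *For every $p$, and for $1\le k\le c$, we have $\mathbb P(\tau^c\ge k)\le C_pk^{-p}$.*

*Proof.* Regard the base queue as an upgrade of a queue with $c-m_c$ servers, where $m_c=\lfloor(c-\lambda)/2\rfloor$ is of order $\sqrt c$. Let $\tilde H$ and $\tilde M$ be the corresponding processes, with $h=v=0$. Now $\tilde H$ lies between zero and the number waiting in the smaller queue. Theorem 1 therefore gives $\|\tilde H(t)\|_p\le C_p\sqrt c$, and (10) gives $\|\tilde M(t)\|_p\le C_pc^{1/4}$.

Whenever $b_c(t)=1$ we have $K(t)=D(t)+c$, and so
$$\tilde H(t)\ge m_c+G*\tilde H(t)+\tilde M(t).$$
On $\{\tau^c\ge k\}$ we may sum this over $t=-\Sigma_0,\dots,-\Sigma_{k-1}$, obtaining
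$$km_c\le\tilde H(0)+\sum_{j<k}\big[\tilde H(-\Sigma_{j+1})-G*\tilde H(-\Sigma_j)\big]-\sum_{j<k}\tilde M(-\Sigma_j).$$
Given the queues, the first sum is a martingale in $k$. By stationarity and the inequalities of Burkholder and Minkowski, its $L^p$ norm is at most $C_p\sqrt{kc}$ for $p\ge2$. Markov's inequality now gives
$$\mathbb P(\tau^c\ge k)\le C_p(k^{-1/2}+c^{-1/4})^p.$$
This suffices, since $k\le c$ and $p$ is arbitrary. ∎

**Proposition 7.** *For all $p\ge1$ and $v\in\mathbb R$,*
$$\|H(t,v)+v\|_p\le C_p\sqrt{1+|v|}.$$
*Consequently every moment of $\Delta$, and of $X(t,v)$ for fixed $v$, is bounded uniformly in $c$.*

*Proof.* Put $\bar H=H+v$ and
$$\kappa=\sup_v\frac{\|\bar H(0,v)\|_p}{\sqrt{1+|v|}}.$$
Up to sign, $\alpha+v$ is a centred Poisson variable of variance $|v|$. Also $H-\alpha$ is a difference between numbers of waiting customers. So (3) gives the crude bound $\|\bar H(t,v)\|_q\le C_q\sqrt{c(1+|v|)}$ for every $q$. In particular $\kappa<\infty$.

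By (9), $H\le m+X$ when $b_c=1$, and $H\le\alpha$ when $b_c=0$. Since $\mathcal K\bar H=\mathcal KH+v-h$, it follows that
$$\bar H\le\Xi+b_c\,\mathcal K\bar H,\qquad\text{where }\Xi=m+h+|M|+|\alpha+v|.$$
By (10), $\|\Xi(t,v)\|_{2p}\le C_p(1+\sqrt\kappa)\sqrt{1+|v|}$. Iterating $c$ times,
$$\bar H(0,v)\le\mathbb E_\Sigma\Big[\sum_{j<c}\mathbf 1\{\tau^c\ge j\}\,\Xi(-\Sigma_j,v-h\Sigma_j)+\mathbf 1\{\tau^c\ge c\}\,\bar H(-\Sigma_c,v-h\Sigma_c)\Big].$$
By Hölder's inequality, the $j$th term of the sum has $L^p$ norm at most
$$C_p\,\mathbb P(\tau^c\ge j)^{1/(2p)}(1+\sqrt\kappa)\sqrt{(1+|v|)(1+j)}.$$
Apply Lemma 6, using the crude bound for the final term. This gives
$$\|\bar H(0,v)^+\|_p\le C_p(1+\sqrt\kappa)\sqrt{1+|v|}.$$

When $m=h=0$ we have $\bar H(t,v)=-\bar H(t-v/\lambda,-v)$, so the negative part obeys the same bound. Then $\kappa\le C_p(1+\sqrt\kappa)$, and $\kappa$ is bounded. For a general upgrade $K'\ge K$, so the negative part of $\bar H$ is no larger than in the case $m=h=0$. Again $\kappa$ is bounded.

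The claim about $X$ follows from (10). Finally, (1) and (4) give, for $v\ge1$,
$$\mathbb E(\Delta-v)^+=\mathbb EH(0,v)^+\le v^{1-p}\,\mathbb E|\bar H(0,v)|^p\le C_pv^{1-p/2}.\qquad∎$$

The next lemma identifies the congestion history. Convergence of the scaled equilibrium queue length was proved under smoothness conditions by Aghajani and Ramanan (2020). It is only a tool here, and we give a short proof of the form we need.

**Lemma 8.** *We have $\sup_j\mathbb P(Q(0)=j)\le Cc^{-1/2}$ and $(Z_c,b_c)\Rightarrow(Z,b)$. Moreover $\mathbb P(\tau_0\ge k)\le C_pk^{-p}$ for all $p$ and $k\ge1$.*

*Proof.* Consider the customers who arrive in $[-\frac12,0]$ with service duration greater than $\frac12$. Realise them as the first $N$ terms of an i.i.d. sequence, where $N$ is Poisson with mean of order $c$. Each is present at time zero, and inserting a customer makes nobody start earlier. So, given everything else, $Q(0)$ is strictly increasing in $N$. This proves the first claim.

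Let $Q^\infty$ be the infinite-server queue with the same input. Then $Q(t)-Q^\infty(t)$ counts the $n$ with $t_n+S_n\le t<J_n+S_n$. The conditional probabilities of these events sum to $G*(Q-c)^+(t)$. By (2) and (3),
$$Z_c=\zeta_c-\gamma+G*Z_c^+,$$
where $\zeta_c$ is stationary and $\zeta_c(t)-(Q^\infty(t)-\lambda)/\sqrt\lambda\to0$ in mean square. The process $(Q^\infty-\lambda)/\sqrt\lambda$ has exactly the covariance of $\zeta$, and its finite-dimensional laws converge by the central limit theorem for Poisson variables. Approximation by step functions gives $\zeta_c\Rightarrow\zeta$.

Form the iterates $Z_c^{(k)}$ of (7) from $\zeta_c$. They lie between $\zeta_c-\gamma$ and $Z_c$, so their first absolute moments are uniformly bounded. Each convolution can thus be restricted to a bounded range with uniformly small mean error, and continuous mapping gives $Z_c^{(k)}\Rightarrow Z^{(k)}$. It also follows that $\sup_k\mathbb E|Z^{(k)}(0)|<\infty$, so $Z^{(k)}(0)\to Z(0)$ in mean. Next,
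$$Z_c-Z_c^{(0)}=G*Z_c^+,\qquad 0\le Z_c-Z_c^{(k+1)}\le G*\big(b_c\,(Z_c-Z_c^{(k)})\big).$$
Iteration and the Cauchy–Schwarz inequality give
$$\mathbb E\big[Z_c(0)-Z^{(k)}_c(0)\big]\le C\,\mathbb P(\tau^c\ge k)^{1/2}.$$
By Lemma 6 we conclude that $Z_c\Rightarrow Z$.

The first claim implies $\mathbb P(Z(0)=0)=0$, so $b_c$ converges to $b$ jointly with $Z_c$. Finally,
$$\mathbb P(\tau_0\ge k)=\mathbb E\int_0^1\mathbb E_\Sigma\prod_{j<k}b(t-\Sigma_j)\,dt$$
is the mean of a bounded continuous function of $b$. The bound of Lemma 6 therefore passes to the limit. ∎

### 3.3 Convergence

Return to general $r$, and fix $v\in\mathbb R^r$. Let $\alpha(t)$, $H(t)$ and $X(t)$ be the vectors defined coordinate-wise by (8). Write $I_n(t)$ for the $n$th term of $X(t)$, and put
$$\Lambda^\epsilon_c(t)=\sum_n\mathbb P\big(I_n(t)=\epsilon\mid\mathcal F_{n-1}\big).$$
The key step is that, after averaging over time, these terms may be replaced by Poisson variables.

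**Lemma 9.** *The processes $\Lambda_c$ are tight in $L^1_{\rm loc}$. For every continuous $\psi$ of compact support,*
$$\int\psi(t)\Big\{H(t)^\vee-b_c(t)\,\Phi(\Lambda_c(t))-(1-b_c(t))(-v)^\vee\Big\}\,dt\to0\quad\text{in mean}.$$

*Proof.* **Step 1: tightness.** Let $H^\epsilon(t,w)$ count the $n$ with $\chi(\lambda(J_n-t),\Delta_n-w)=\epsilon$. Then
$$\Lambda_c^\epsilon(t)=\int H^\epsilon(t-s,v-hs)f(s)\,ds .$$
Since $H^\epsilon(t,w)\le|H(t,w)|$, Proposition 7 bounds all moments of $\Lambda_c^\epsilon(t)$. By (1), $\mathbb E|H^\epsilon(t,w)-H^\epsilon(t,w')|\le|w-w'|$. Therefore
$$\mathbb E|\Lambda_c^\epsilon(t+u)-\Lambda_c^\epsilon(t)|\le|h||u|+C\int(1+|s|)\,|f(s+u)-f(s)|\,ds.$$
This tends to zero with $u$, uniformly in $c$, which proves tightness.

**Step 2: an averaging principle.** Suppose that $w_c$ is uniformly bounded and tight in $L^1_{\rm loc}$. Suppose also that $Y_c$ has uniformly bounded second moments, and that $\mathbb E[Y_c(t)\overline{Y_c(t')}]\to0$ whenever $t\ne t'$. Then $\int\psi w_cY_c\,dt\to0$ in mean. Indeed, the integral of $Y_c$ over any bounded interval tends to zero in mean square. Also, $\psi w_c$ is approximated in mean square, uniformly in $c$, by its averages over a fine grid.

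**Step 3: removing the minimum.** By (9),
$$H=b_c(m+X)+(1-b_c)\alpha\qquad\text{whenever }|Q-c|\ge|m+X|+|\alpha|.$$
By Proposition 7 and Lemma 8, this condition holds with probability tending to one, and the error made by using the identity everywhere tends to zero in mean. The variable $\alpha(t)^\vee$ is Poisson with mean $(-v)^\vee$, and its values at times more than $|v|/\lambda$ apart are independent. Step 2 thus deals with the terms containing $1-b_c$. It remains to show that
$$\int\psi\,b_c\big\{(m+X)^\vee-\Phi(\Lambda_c)\big\}\,dt\to0\quad\text{in mean}.\tag{11}$$

**Step 4: decorrelation.** Fix $\theta\in\mathbb R^r$ and $a>0$, and set
$$\pi_n(t)=\mathbb P(I_n(t)\ne0\mid\mathcal F_{n-1}),\qquad l_n(t)=\mathbb E\big[e^{\mathrm i\theta\cdot I_n(t)}-1\mid\mathcal F_{n-1}\big].$$
Then $|l_n|\le2\pi_n$ and $\operatorname{Re}l_n\le0$. Let $E_n=\exp(\mathrm i\theta\cdot I_n-l_n)$ if $\sum_{k\le n}\pi_k\le a$, and let $E_n=1$ otherwise. Put $\mathcal E(t)=\prod_nE_n(t)$. All partial products are bounded by $e^{2a}$, and
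$$\begin{aligned}
\mathbb E[E_n(t)\mid\mathcal F_{n-1}]&=1+O(\pi_n(t)^2),\\
\mathbb E[E_n(t)\overline{E_n(t')}\mid\mathcal F_{n-1}]&=1+O\big(\pi_n(t)^2+\pi_n(t')^2+\pi_n(t,t')\big).
\end{aligned}$$
Here $\pi_n(t,t')$ is the conditional probability that $I_n(t)$ and $I_n(t')$ are both non-zero. Telescoping the products gives
$$\big|\mathbb E\big[(\mathcal E(t)-1)\overline{(\mathcal E(t')-1)}\big]\big|\le C_a\,\mathbb E\sum_n\big(\pi_n(t)^2+\pi_n(t')^2+\pi_n(t,t')\big).\tag{12}$$

Put $R=|\Delta|+|h|S+|v|$, and define $R_n$ likewise for customer $n$. If $I_n(t)\ne0$ then $\lambda|J_n+S_n-t|\le R_n$. So (1) gives
$$\mathbb E\sum_n\pi_n(t,t')\le\mathbb E\big[2R;\ 2R\ge\lambda|t-t'|\big],\qquad\mathbb E\sum_n\pi_n(t)^2\le\mathbb E\big[2R;\ \lambda|S-S^*|\le R+R^*\big].$$
In the second bound $S^*$ is an independent copy of $S$, and $R^*=|\Delta|+|h|S^*+|v|$. The second moment of $R$ is bounded, and $S\ne S^*$ almost surely. Hence (12) tends to zero for $t\neq t'$.

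**Step 5: Fourier inversion.** Let
$$L=\sum_nl_n=\sum_\epsilon\Lambda_c^\epsilon\,(e^{\mathrm i\theta\cdot\epsilon}-1).$$
Apply Step 2 with $w_c=b_ce^{L}$ and $Y_c=\mathcal E-1$. The product $e^L\mathcal E$ has modulus at most one. It equals $e^{\mathrm i\theta\cdot X}$ unless $\sum_n\pi_n>a$, an event of probability at most $C/a$. Letting $a\to\infty$, we obtain
$$\int\psi\,b_c\,(e^{\mathrm i\theta\cdot X}-e^L)\,dt\to0\quad\text{in mean}.$$
Now $e^L$ is the characteristic function of $\sum_\epsilon\epsilon\,\Pi^\epsilon$ when the Poisson means are $\Lambda_c$. Fourier inversion on $[-\pi,\pi]^r$ gives the same convergence for the difference between $\mathbf 1\{X=x\}$ and the corresponding Poisson probability, for each $x\in\mathbb Z^r$. Multiply by $(m+x)^\vee$ and sum over $x$. Large $x$ contribute uniformly little, since $X$ and $\Lambda_c$ have bounded second moments. This proves (11). ∎

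*Proof of Theorem 5.* The claim about $\tau_0$ is contained in Lemma 8. By (1) and Proposition 7,
$$\mathbb E\int|\psi(t)|(1+|x|^p)\,\Gamma_c(dt,dx)\le C_p\int|\psi(t)|\,dt.\tag{13}$$
So the triples $(Z_c,b_c,\Gamma_c)$ are tight. Let $(Z,b,\Gamma)$ be a subsequential limit. By (13), convergence extends to integrals of continuous functions bounded by $\psi(t)(1+|x|^p)$, with $\psi$ integrable. The time marginal of $\Gamma$ is Lebesgue measure, by the law of large numbers. Thus $\Gamma=dt\,\mu_t(dx)$, where $\mathbb E\int|x|^2\mu_t(dx)\le C$ for almost every $t$.

Fix $v$, and let $\psi$ be continuous with compact support. Use (4) in the first integral below, and change variables in each summand. This gives
$$\begin{aligned}
\int\psi H^\vee\,dt&=\int\psi(t)(x-v)^\vee\,\Gamma_c(dt,dx)+o(1),\\
\int\psi\Lambda_c^\epsilon\,dt&=\iint\psi(t+s)\,\ell_\epsilon(x+hs-v)\,G(ds)\,\Gamma_c(dt,dx)+o(1).
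\end{aligned}\tag{14}$$
The errors arise from moving the argument of $\psi$ by at most $J_n-t_n+R_n/\lambda$. By (1), their mean absolute values are at most $\mathbb E[2R\,\omega(W+R/\lambda)]$, where
$$\omega(u)=\sup_{|u'|\le u}\int|\psi(t+u')-\psi(t)|\,dt.$$
This bound tends to zero, because $\omega$ is bounded, $\omega(0+)=0$, and $\mathbb EW=O(c^{-1/2})$ by (3) and Little's law.

Pass to a further subsequence along which $\Lambda_c$ also converges jointly. The second line of (14) identifies its limit as $\int\ell_\epsilon(x-v)\,\eta_t(dx)$, with $\eta_t$ formed from $(\mu_t)$ as in (6). The first line, Lemma 9 and (5) then give, almost surely and for almost every $t$,
$$\hat\mu_t(v)=b(t)\,\widehat{\mathcal R\eta_t}(v)+(1-b(t))\,\hat\delta_0(v).$$
This holds simultaneously for all rational $v$, so $(\mu_t)$ solves (6) almost everywhere.

Since $G$ has a density, the exceptional times do not affect iteration of (6). Proposition 4 therefore gives, for almost every $t$,
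$$d_W(\mu_t,\nu_t^{(k)})\le\mathbb E_\Sigma\Big[\mathbf 1\{\tau_t\ge k\}\int|x|\,\mu_{t-\Sigma_k}(dx)\Big].$$
The mean of the right side is at most $C\,\mathbb P(\tau_0\ge k)^{1/2}$, which tends to zero. Hence $\mu_t=\nu_t$, and the whole sequence converges.

Finally, let $F$ be bounded and continuous, and take $\int\psi=1$. By (1), $\mathbb EF(\Delta)=\mathbb E\int\psi(t)F(x)\,\Gamma_c(dt,dx)$. These integrals are bounded in mean square, so stationarity gives $\mathbb EF(\Delta)\to\mathbb E\int F\,d\nu_0$. Moments converge by Proposition 7. ∎

## 4 Long periods of congestion

By Theorem 5, one extra server and an increase in speed with $h=1$ have the same limiting mean effect. We now show that they share this benefit among customers very differently.

Take $r=1$, and write $P(t,v)=\int(x-v)^+\nu_t(dx)$ and $N(t,v)=\int(v-x)^+\nu_t(dx)$. By Proposition 4, at congested times (6) becomes
$$P=\mathbb E\,(m+\Pi_p-\Pi'_q)^+,\qquad N=\mathbb E\,(m+\Pi_p-\Pi'_q)^-,\qquad p=\mathcal KP,\quad q=\mathcal KN.\tag{15}$$
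Here $\Pi_p$ and $\Pi'_q$ are independent Poisson variables with means $p$ and $q$.

**Theorem 10.** *Let $G$ be as in (A). Let $b$ be a fixed history which equals one on $[0,\infty)$ and vanishes on a subset of positive measure of every interval $(-\varepsilon,0)$. Suppose that $g$ is bounded by a polynomial on $(-\infty,0)$. Let $\Delta(t)$ have law $\nu_t$. Then $\mathbb E\Delta(t)=(m+h)(t+a_*)+o(1)$ as $t\to\infty$, for a constant $a_*$, and the following hold.*

*(a) If $m\ge1$, then $2/e\le\mathbb E|\Delta(t)-\mathbb E\Delta(t)|\le C$ for all $t\ge0$.*

*(b) If $m=0$ and $h>0$, then*
$$t\,\big(\Delta(t)-\mathbb E\Delta(t)\big)\Rightarrow L_1+L_2\qquad\text{as }t\to\infty,$$
*where $L_1$ and $L_2$ are independent, each with distribution function $1/(1+e^{-x})$.*

*Remarks.*

1. The limit in (b), including its scale, does not depend on $G$, $h$ or the earlier history. The rate $1/t$ recalls the cooling law for inelastic gases (Haff, 1983).

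2. The simplest admissible history is $b=\mathbf 1_{[0,\infty)}$. If $f$ is bounded, the growth condition also holds for almost every history arising in Theorem 5. Indeed $\int g(t)^2(1+t^2)^{-1}dt$ is almost surely finite, and the Cauchy–Schwarz inequality applies to $g\le1+G*g$.

*Proof.* For $t\ge0$ let $n_t=\min\{k:\Sigma_k>t\}$ and $O_t=\Sigma_{n_t}-t$. We use two standard facts about renewal processes whose steps have a density and all moments. Every moment of $O_t$ is bounded in $t$ (Lorden, 1970). Also, $O_t$ converges in total variation, faster than any power of $t$, to a variable $O_\infty$ with density $\mathbb P(S>s)$ (Lindvall, 1992, Chapter III).

Put $a(t)=g(t)-t$. Wald's identity gives $a(t)=\mathbb E\,a(-O_t)$ for $t\ge0$. So $a$ is bounded on $[0,\infty)$, and by the Cauchy–Schwarz inequality
$$a(t)=a_*+O(t^{-k})\quad\text{for every }k,\qquad\text{where }a_*=\mathbb E\,a(-O_\infty).\tag{16}$$
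This proves the claim about the mean.

**Part (a).** Let $\sigma(t)=\mathbb E|\Delta(t)-\mathbb E\Delta(t)|$, which is at most $2(m+h)g(t)$. For $t\ge0$ take $v=\mathbb E\Delta(t)$ in (15). Then $m+\Pi_p-\Pi_q'$ is centred, and its mean absolute value is $\sigma(t)$. Hence
$$\sigma(t)^2\le p+q=\int\mathbb E|\Delta(t-s)+hs-v|\,G(ds)\le G*\sigma(t)+C.$$
Thus $\sigma_T=\sup_{[0,T]}\sigma$ satisfies $\sigma_T^2\le\sigma_T+C$. This gives the upper bound, which holds also when $m=0$.

If $m\ge1$ then $q=p+m\ge1$. So $m+\Pi_p-\Pi'_q$ is the sum of $1-\Pi_1$ and an independent centred variable. Jensen's inequality gives $\sigma(t)\ge\mathbb E|1-\Pi_1|=2/e$.

**Part (b), Step 1: a scalar equation.** Fix $y\ne0$, let $T$ be large, and put $\delta=|y|/T$. Evaluate $P$ and $N$ along the line $v=h(t+a_*)+y/T$, on which $\mathcal K$ acts as convolution with $G$. Set
$$u=\min(P,N),\qquad d=P-N=h(a-a_*)-y/T.$$
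Since $u\le\sigma/2$, there is $B\ge1$ with $u\le B$ on $[0,\infty)$, and $u$ is polynomially bounded on $(-\infty,0)$. Both bounds are uniform in $T$.

For $p,x\ge0$ define
$$\Psi(p,x)=\mathbb E\min(\Pi_p,\Pi'_{p+x}),\qquad\Theta(p,x)=p-\Psi(p,x)=\mathbb E(\Pi_p-\Pi'_{p+x})^+.$$
Both increase with $p$, the second by Jensen's inequality. So $\Theta$ is 1-Lipschitz in $p$. The minimum of two non-negative integers lies between the indicator that both are positive and their product. Therefore
$$\frac{p(p+x)}{(1+p)(1+p+x)}\le\Psi(p,x)\le p(p+x).\tag{17}$$
For $t\ge0$ we have $G*d=d$, and (15) becomes
$$u=\Theta(G*u+\vartheta,\,|d|),\qquad\text{where }\vartheta=\min(G*d^+,G*d^-).\tag{18}$$
By (16), $0\le\vartheta\le h\,G*|a-a_*|=O(t^{-3})$ and $|d|=\delta+O(t^{-3})$, uniformly in $T$.

**Step 2: barriers.** We compare $u$ with $\phi(t)=\delta/(e^{\delta t}-1)$. On $(0,T]$,
$$\phi'=-\phi(\phi+\delta),\qquad\frac1{Ct}\le\phi\le\frac1t,\qquad\delta\le\frac{|y|}t,\qquad2\phi+\delta\ge\frac2t .$$
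Let $t_*\ge2$ be a large constant, put $B_+=Bt_*^{3/2}$, and let $B_-\ge1$. On $[t_*/2,T]$ define
$$w_+=\phi+B_+t^{-3/2},\qquad w_-=\big(1/\phi+B_-t^{1/2}e^{\delta t}\big)^{-1}.$$
Before time $t_*/2$ put $w_+=u$ and $w_-=0$. Constants in this step do not depend on $T$, $t_*$ or $B_\pm$.

On $[t_*/2,T]$ both functions satisfy $|w'|\le Cw/t$ and $|w''|\le Cw/t^2$. Apply Taylor's theorem for $s\le t/2$ in the convolution, and use the tail of $G$ for $s>t/2$. This gives, on $[t_*,T]$,
$$G*w_++\vartheta\le w_+-w_+'+Cw_+/t^2,\qquad G*w_-\ge w_--w_-'-Cw_-/t^2.\tag{19}$$

For the upper barrier, write $z=B_+t^{-3/2}$. Then
$$w_+(w_++\delta)+w_+'=z(2\phi+\delta)+z^2-\frac{3z}{2t}\ \ge\ \frac z{2t}+z^2\ \ge\ \frac{w_+^2}{4\sqrt t}.$$
Since $w_+\le C$ and $|d|\le Cw_+$, (17) gives
$$\Psi(w_+,|d|)\ge\frac{-w_+'+w_+^2/(4\sqrt t)-Cw_+/t^2}{1+Cw_+}.$$
Both $w_+|w_+'|$ and $w_+/t^2$ are $O(w_+^2/t)$. So for large $t_*$ the right side exceeds the positive quantity $-w'_++Cw_+/t^2$ appearing in (19). Monotonicity of $\Theta$ and $\Psi$ now gives
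$$\Theta(G*w_++\vartheta,|d|)\le w_+\quad\text{on }[t_*,T].\tag{20}$$

For the lower barrier, differentiation gives
$$-\frac{w_-'}{w_-}=w_-+\delta+\frac{w_-B_-t^{1/2}e^{\delta t}}{2t}\ \ge\ w_-+\delta+\frac{1}{Ct^{3/2}}.$$
For large $t_*$, (19) thus gives $G*w_-\ge p$, where $p=w_-(1+w_-+\delta+t^{-3/2}/C)$ with a new constant $C$. Since $w_-$ and $\delta$ are $O(1/t)$, (17) yields
$$\Theta(G*w_-+\vartheta,|d|)\ge p(1-p-|d|)=w_-\big(1+t^{-3/2}/C+O(t^{-2})\big)\ge w_-\quad\text{on }[t_*,T].\tag{21}$$

**Step 3: initial values.** The choice of $B_+$ ensures that $u\le w_+$ up to time $t_*$. To obtain $w_-\le u$ there by choosing $B_-$ large, we need a positive lower bound for $u$ on $[t_*/2,t_*]$, uniform over large $T$.

Let $P_0$ and $N_0$ be the functions corresponding to $y=0$. They differ from $P$ and $N$ by at most $|y|/T$. Restricting (15) to the event $\Pi'_q=0$ gives
$$P_0\ge e^{-G*N_0}\,G*P_0\ge C^{-1}G*P_0\quad\text{on }[0,\infty).$$
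Iterating, and using $P_0\ge h(a-a_*)^+$, we find
$$P_0(t)\ge h\,\mathbb E\big[C^{-n_t}\,(a(-O_t)-a_*)^+\big].$$
Since $a(t)=-t$ wherever $b(t)=0$, the variable $a(-O_\infty)$ is not almost surely equal to its mean $a_*$. Hence there is $\varepsilon>0$ such that $\mathbb P(a(-O_t)-a_*>\varepsilon)>\varepsilon$ for all large $t$. Take $t_*$ large enough for this to apply from $t_*/2$ onwards, and choose $k$ with $\mathbb P(n_{t_*}>k)<\varepsilon/2$. Then $P_0\ge hC^{-k}\varepsilon^2/2$ on $[t_*/2,t_*]$. The same argument applies to $N_0$. So $B_-$ can be chosen independently of $T$.

**Step 4: comparison.** Let $F$ be either $(u-w_+)^+$ or $(w_--u)^+$. It is bounded and vanishes before $t_*$. By (18), (20) and (21), it satisfies $F\le G*F$ on $[t_*,T]$. Iteration gives $F=0$. Thus $w_-(T)\le u(T)\le w_+(T)$, and so
$$Tu(T)\to\frac{|y|}{e^{|y|}-1}.$$
Since $P=u+d^+$, it follows from (16) that
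$$\mathbb E\big(T(\Delta(T)-\mathbb E\Delta(T))-y\big)^+\to\frac y{e^y-1}\qquad\text{for every }y\ne0.$$
On the other hand,
$$\mathbb E(L_1+L_2-y)^+=\int\mathbb P(L_1>x+y)\,\mathbb P(-L_2<x)\,dx=\int_0^\infty\frac{ds}{(1+se^y)(1+s)}=\frac y{e^y-1}.$$
Convergence of these convex functions of $y$ implies convergence of their derivatives, and hence convergence in distribution. ∎

## 5 Variants and conclusions

Under (A), we have found the limiting joint law of the waiting-time gains in an omnithermal sample, on the scale at which a single server is visible. We finish with the consequence for simulation, and with some cases that our arguments leave open.

### 5.1 Estimating the value of an upgrade

The number of replicates needed to estimate a mean with a given relative standard error is proportional to the relative variance, that is, the variance divided by the squared mean.

**Corollary 11.** *Assume (A), and fix one upgrade with $m+h>0$. Let $W$ and $W'$ be equilibrium waiting times for the base and upgraded queues. If they come from one omnithermal sample, the relative variance of $W-W'$ has a finite limit as $c\to\infty$. If they are sampled independently, it is at least a positive constant times $c$ for large $c$.*

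*Proof.* We have $\mathbb E\tau_0\ge\mathbb P(\zeta(0)\ge\gamma)>0$, so the first claim follows from Theorem 5.

For independent samples the mean is unchanged, while the variance of $\lambda(W-W')$ is at least
$$\operatorname{Var}(\lambda W)\ge\mathbb P(W=0)\,(\lambda\,\mathbb EW)^2=\lambda\,\mathbb P(b_c(0)=0)\,\big(\mathbb EZ_c(0)^+\big)^2.$$
The probability on the right tends to $\mathbb P(b(0)=0)$, which is positive because $\tau_0$ is finite. Also $\liminf\mathbb EZ_c(0)^+\ge\mathbb E(\zeta(0)-\gamma)^+>0$. ∎

The corollary compares numbers of samples. It makes no claim about the time needed to generate each one.

### 5.2 Other inputs and other limits

The density of $G$ is used to scatter the departures. With unit deterministic service, $J_n=\max_{k\ge0}(t_{n-kc}+k)$. If the same $k$ attains the maximum with $c$ and with $c+m$ servers, the reduction in waiting time is a sum of $km$ inter-arrival times. This suggests fluctuations which grow with the age of the congestion, unlike those in Theorem 10(a). We have not proved a limit theorem for laws with atoms, nor for renewal arrivals, and we have not tried to minimise the moment assumptions.

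Finally, Theorem 10 lets $c$ tend to infinity before $t$. It would be interesting to know how quickly the age of the congestion may grow with $c$ while the logistic limit persists, and what replaces that limit when the number of servers is fixed.
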